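# A SHORT PROOF OF THE ASYMPTOTIC MISE BOUND FOR THE BI-ORTHOGONAL B-SPLINE DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short, self-contained proof of the main theorem of Cui, Kirkby, and Nguyen (2020). The theorem provides an asymptotic upper bound on the mean integrated squared error of their B-spline density estimator of degree $p$, the bandwidth that is asymptotically optimal for this bound, and a bound on the error at that bandwidth. We assume only that the density has an integrable first derivative and a square-integrable derivative of order $p+1$. The variance is bounded by Jensen's inequality. The exact bias constant follows from one identity satisfied by every spline, without computing the orthogonal projection.

## 1. INTRODUCTION

Bandwidth rules in nonparametric density estimation usually come from an expansion of the mean integrated squared error (MISE). For the histogram, a classical reference is Freedman and Diaconis (1981). Replacing step functions by splines leads to the *bi-orthogonal density estimator* of Cui, Kirkby, and Nguyen (2020), henceforth CKN. Closely related analyses include Huang (1999), who derives the asymptotic bias and variance of projection kernel estimators, and Blu and Unser (2004), who give an integral formula for the error. Kirkby, Leitao, and Nguyen (2023) survey the area.

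The main theorem of CKN is their Proposition 2.4. Its variance term is obtained from covariance estimates and a fourth order Taylor expansion, under moment conditions on the dual generator. Its bias term, which is the harder part, is quoted from Unser and Daubechies (1997).

We know of two established routes to the exact bias constant:

- The first expands the density inside the projection kernel. It requires decay of that kernel and knowledge of its action on polynomials (see Sweldens and Piessens, 1994; Unser and Daubechies, 1997; and, for box splines, Beśka and Dziedziul, 2002).
- The second, which is shorter, derives a Fourier formula for the projection, converts it into an error kernel, and expands the kernel at the origin (see de Boor, DeVore, and Ron, 1994; Blu and Unser, 1999).

The short induction of Sande, Manni, and Speleers (2019) gives the correct approximation order on an interval, but not this asymptotic constant.

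Both routes begin by working out what the projection does. We show that this step can be omitted. The low frequencies of a spline may be chosen freely, and they determine the energy in its high frequencies. A spline that copies the low frequencies of the density gives the upper bound. The lower bound follows from the same identity, using only that the projection converges to the density.

The article makes two contributions:

1. We prove the theorem, including the bias constant, from Plancherel's theorem and elementary inequalities. The proof needs no Taylor expansion, covariance estimate, polynomial reproduction, or error kernel, and no formula or decay estimate for the dual generator. Its hypotheses are weaker than those of CKN.

2. We make the asymptotic statements precise. CKN display their inequality without a remainder. Under their hypotheses this form holds for small $h$ when $Nh^{2p+3}$ is bounded, but for $p\ge1$ it need not hold uniformly in $N$. Their formula for the optimal error is asymptotically exact for $p=0$ and a strict upper bound for $p\ge1$.

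The ingredients are classical. Matching a spectrum near the origin and reading the error from its aliases goes back to Strang and Fix (1973); see also de Boor and Ron (1992). The same frequency splitting is used by de Boor et al. (1994). The periodicity behind our identity underlies the theory of attenuation factors (Gautschi, 1972). The B-spline stability bounds are standard, and the Riemann sum estimate is the one that CKN take from Redner (1999). All of these are proved below in the form needed. Our contribution is the shorter argument, and we claim no novelty for the asymptotic bias and variance themselves.

Section 1.1 collects the facts about splines. Section 2 states the theorem, whose entire proof is in Appendix A. Section 3 contains complements, which are proved in Appendix B and are not used in Appendix A. Section 4 concludes.

### 1.1. B-splines, Duality, and Projection

Fix an integer $p\ge0$ and put $m:=p+1$. Write $\widehat g(\xi):=\int g(x)e^{ix\xi}dx$, extended to $L^2(\mathbb R)$ as usual. The generator $\varphi$ is the convolution of $m$ copies of the indicator of $[-\frac12,\frac12)$. It inherits from the indicator the properties

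$$\varphi\ge0,\qquad \int\varphi=1,\qquad \sum_{k\in\mathbb Z}\varphi(x-k)=1,\qquad \widehat\varphi(\xi)=\Big(\frac{\sin(\xi/2)}{\xi/2}\Big)^{m}.$$

For a bandwidth $h>0$, take a nonrandom grid $x_k=x_0+kh$, where $x_0$ may depend on $h$, and set $\varphi_k(x):=h^{-1/2}\varphi((x-x_k)/h)$. This is $\varphi_{a,k}$ in CKN, with $a=1/h$.

Define the low-frequency band, and the energy of $g$ on a set $E$ of frequencies, by

$$I:=[-\pi/h,\pi/h],\qquad \|g\|_E^2:=\frac1{2\pi}\int_E|\widehat g(\xi)|^2d\xi .$$

Plancherel's theorem reads $\|g\|_2^2=\|g\|_I^2+\|g\|_{I^c}^2$. Finally, let

$$w(t):=\sum_{j\ne0}(t+2\pi j)^{-2m}\quad(|t|\le\pi),\qquad \bar C_p:=w(0)=\frac{2\zeta(2m)}{(2\pi)^{2m}}. \tag{1}$$

The function $w$ is continuous, even, and convex. Hence it is bounded, and $w\ge\bar C_p$.

**LEMMA 1.** *For a complex sequence $c\in\ell^2(\mathbb Z)$, let $s=\sum_kc_k\varphi_k$.*

*(i) We have $(2/\pi)^{2m}\sum_k|c_k|^2\le\|s\|_2^2\le\sum_k|c_k|^2$.*

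*(ii) As $c$ ranges over $\ell^2(\mathbb Z)$, the restriction of $\widehat s$ to $I$ ranges over all of $L^2(I)$.*

*(iii) The high-frequency energy of $s$ is*

$$\|s\|_{I^c}^2=\frac{h^{2m}}{2\pi}\int_I w(h\xi)\,\xi^{2m}|\widehat s(\xi)|^2d\xi. \tag{2}$$

**Proof.** Given in Appendix A. ∎

By (i), these splines form a closed subspace $\mathcal M$ of $L^2(\mathbb R)$, on which each map $s\mapsto c_k$ is continuous. Thus $c_k=\langle s,\widetilde\varphi_k\rangle$ for a unique $\widetilde\varphi_k\in\mathcal M$. By uniqueness, $\widetilde\varphi_k(x)=h^{-1/2}\widetilde\varphi((x-x_k)/h)$ for a single real function $\widetilde\varphi\in L^2(\mathbb R)$, the *dual generator*. The orthogonal projection $P$ onto $\mathcal M$ therefore satisfies $Pg=\sum_k\langle g,\widetilde\varphi_k\rangle\varphi_k$. We write $R:=\|\widetilde\varphi\|_2^2$.

## 2. PROJECTED DENSITY ESTIMATOR

Let $X_1,\dots,X_N$ be independent with density $f$. The following assumption is in force from now on.

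**Assumption 1.** The density $f$ is absolutely continuous, $f'\in L^1(\mathbb R)$, and the weak derivative $f^{(m)}$ belongs to $L^2(\mathbb R)$.

CKN assume this too. They also require $f\in C_b^4(\mathbb R)$, integrability of $f''$ and $f'''$, and moments of $\widetilde\varphi$.

Under Assumption 1, $f$ is bounded and hence square integrable. Since a density is not a polynomial,

$$B:=\bar C_p\|f^{(m)}\|_2^2>0 .$$

The estimator is

$$\bar f:=\sum_k\bar\beta_k\varphi_k,\qquad \bar\beta_k:=\frac1N\sum_{n=1}^N\widetilde\varphi_k(X_n).$$

Its coefficients have means $\beta_k:=\langle f,\widetilde\varphi_k\rangle$, so $\mathbb E\bar f=Pf$. The bias-variance decomposition is

$$\mathrm{MISE}(h):=\mathbb E\|\bar f-f\|_2^2=V(h)+\|f-Pf\|_2^2,\qquad V(h):=\mathbb E\|\bar f-Pf\|_2^2. \tag{3}$$

### 2.1. Integrated Variance

Let $S(h):=\sum_k\mathrm{Var}(\bar\beta_k)$, which is $\sum_k\bar\sigma^2_{a,k}$ in CKN.

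**PROPOSITION 2.1.** *Under Assumption 1, for all $h>0$ and $N\ge1$,*

$$V(h)\le S(h),\qquad \Big|S(h)-\frac{R}{Nh}\Big|\le\frac DN,$$

*where $D:=R\|f'\|_1+(\pi/2)^{2m}\|f\|_2^2$.*

**Proof.** Given in Appendix A. ∎

### 2.2. Integrated Squared Bias

**PROPOSITION 2.2.** *Under Assumption 1, $h^{-2m}\|f-Pf\|_2^2\to B$ as $h\to0$.*

**Proof.** Given in Appendix A. ∎

**Remark 1.** CKN define $\bar C_p$ through this limit, so the constant in (1) is theirs. For $p=0,1,2,3$ it equals $1/12$, $1/720$, $1/30240$, and $1/1209600$, in agreement with their Table 1.

### 2.3. Asymptotic MISE

The theorem involves two further constants,

$$\theta_p:=\|\varphi\|_2^2+4\sum_{j=1}^p\int\varphi(x)\varphi(x-j)\,dx,\qquad \alpha_p:=\frac{\theta_p}{2(p+1)}.$$

The partition of unity gives $\theta_p=2-\|\varphi\|_2^2$, so $\theta_0=1$ and $1<\theta_p<2$ for $p\ge1$. The next proposition uses only $\theta_p\ge1$, so it also covers the value $2$ that CKN tabulate for $p\ge2$. The right side of their inequality (19) is

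$$U(h):=\theta_pS(h)+\bar C_p\|f^{(p+1)}\|_2^2\,h^{2(p+1)}.$$

**PROPOSITION 2.3** (Main theorem; CKN, Proposition 2.4). *Let Assumption 1 hold.*

*(i) As $h\to0$, with a remainder that does not depend on $N$,*

$$\mathrm{MISE}(h)\le U(h)+o(h^{2(p+1)}). \tag{4}$$

*This remains true with $\theta_p$ replaced by $1$. If $h\to0$ and $Nh\to\infty$, then $\mathbb E\|\bar f-f\|_2^2\to0$.*

*(ii) The bandwidth*

$$h_p^*:=\left(\frac{\theta_p}{2(p+1)\bar C_p}\cdot\frac{R}{\|f^{(p+1)}\|_2^2}\cdot\frac1N\right)^{\frac1{2p+3}}$$

*is asymptotically optimal for $U$. More precisely, as $N\to\infty$, a sequence $h_N$ satisfies $U(h_N)/\inf_{h>0}U(h)\to1$ if and only if $h_N/h_p^*\to1$.*

*(iii) As $N\to\infty$, we have $\mathrm{MISE}(h_p^*)\le(1+o(1))\,\mathrm{AMISE}_p^*$, where*

$$\mathrm{AMISE}_p^*:=(\alpha_p+1)R\left(\frac{\bar C_p\|f^{(p+1)}\|_2^2}{\alpha_pR}\right)^{\frac1{2p+3}}N^{-\frac{2p+2}{2p+3}}.$$

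**Proof.** Given in Appendix A. ∎

**Remark 2.** The expression in (iii) is the one stated by CKN. Substituting $h_p^*$ into $U$, as they do, actually produces the factor $\alpha_p+\theta_p$ in place of $\alpha_p+1$. The smaller, stated constant is justified here because $V\le S$ holds without the factor $\theta_p$.

## 3. SHARPNESS AND COMPLEMENTS

CKN describe (4) as a bound on the asymptotic MISE and omit the remainder. The next result treats the literal reading of that inequality.

**PROPOSITION 3.1.** *Let Assumption 1 hold.*

*(i) If $p\ge1$ and $M>0$, then $\mathrm{MISE}(h)\le U(h)$ for all sufficiently small $h$ and all $N$ with $Nh^{2p+3}\le M$.*

*(ii) If $p=0$ and $f'''\in L^2(\mathbb R)$, then $\mathrm{MISE}(h)\le U(h)$ for all sufficiently small $h$ and all $N$.*

*(iii) If $p\ge1$ and $f^{(p+3)}\in L^2(\mathbb R)$, then for each sufficiently small fixed $h$, $\mathrm{MISE}(h)>U(h)$ for all large $N$.*

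**Proof.** Given in Appendix B. ∎

Under the hypotheses of CKN, $f'''$ is bounded and integrable, so (ii) applies. Their inequality thus holds literally for every $p$, both when $N$ is fixed and $h$ is small, and when $h=h_p^*$ and $N$ is large. Part (iii) covers the normal density and shows that the remainder in (4) cannot be dropped in general.

The next result measures the slack in the bound. Expansions of this kind appear in Huang (1999) and Blu and Unser (2004). We also record that consistency holds pointwise.

**PROPOSITION 3.2.** *Let Assumption 1 hold.*

*(i) Uniformly in $h$, $V(h)=1/(Nh)+O(1/N)$. Consequently, as $N\to\infty$,*

$$\frac{\mathrm{MISE}(h_p^*)}{\mathrm{AMISE}_p^*}\to\frac{\alpha_p+1/R}{\alpha_p+1}. \tag{5}$$

*(ii) If $h\to0$ and $Nh\to\infty$, then $\mathbb E|\bar f(x)-f(x)|^2\to0$ for every $x$.*

**Proof.** Given in Appendix B. ∎

**Remark 3.** For $p=0$ we have $R=1$, and the limit in (5) is $1$. For $p\ge1$ we have $1=\langle\varphi,\widetilde\varphi\rangle^2\le R\|\varphi\|_2^2<R$, and the limit is smaller than $1$. The leading part $1/(Nh)+Bh^{2m}$ of the true MISE is minimized at $(\theta_pR)^{-1/(2p+3)}h_p^*$, which is about $0.85\,h_1^*$ for linear splines.

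## 4. CONCLUSIONS AND FUTURE RESEARCH

Under Assumption 1, the asymptotic MISE bound rests on two properties of B-splines. They form a nonnegative partition of unity, which controls the variance. In addition, $\xi^{2m}|\widehat s(\xi)|^2$ is periodic for every spline $s$, which determines the bias constant. The second property depends on equal spacing, and it would be interesting to find a comparably short argument for nonuniform knots.

## REFERENCES

Beśka, M. & K. Dziedziul (2002) Asymptotic formula for the error in orthogonal projection. *Mathematische Nachrichten* 233, 47–53.

Blu, T. & M. Unser (1999) Quantitative Fourier analysis of approximation techniques: Part I—Interpolators and projectors. *IEEE Transactions on Signal Processing* 47(10), 2783–2795.

Blu, T. & M. Unser (2004) Quantitative $L^2$ approximation error of a probability density estimate given by its samples. In *Proceedings of ICASSP 2004*. IEEE.

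Cui, Z., J.L. Kirkby, & D. Nguyen (2020) Nonparametric density estimation by B-spline duality. *Econometric Theory* 36(2), 250–291.

de Boor, C., R.A. DeVore, & A. Ron (1994) Approximation from shift-invariant subspaces of $L_2(\mathbb R^d)$. *Transactions of the American Mathematical Society* 341, 787–806.

de Boor, C. & A. Ron (1992) Fourier analysis of the approximation power of principal shift-invariant spaces. *Constructive Approximation* 8, 427–462.

Freedman, D. & P. Diaconis (1981) On the histogram as a density estimator: $L_2$ theory. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 57, 453–476.

Gautschi, W. (1972) Attenuation factors in practical Fourier analysis. *Numerische Mathematik* 18, 373–400.

Huang, S.-Y. (1999) Density estimation by wavelet-based reproducing kernels. *Statistica Sinica* 9(1), 137–151.

Kirkby, J.L., Á. Leitao, & D. Nguyen (2023) Spline local basis methods for nonparametric density estimation. *Statistics Surveys* 17, 75–118.

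Redner, R. (1999) Convergence rates for uniform B-spline density estimators part I: One dimension. *SIAM Journal on Scientific Computing* 20(6), 1929–1953.

Sande, E., C. Manni, & H. Speleers (2019) Sharp error estimates for spline approximation: Explicit constants, $n$-widths, and eigenfunction convergence. arXiv:1810.13418.

Strang, G. & G. Fix (1973) A Fourier analysis of the finite element variational method. In *Constructive Aspects of Functional Analysis*. Edizioni Cremonese.

Sweldens, W. & R. Piessens (1994) Asymptotic error expansion of wavelet approximations of smooth functions II. *Numerische Mathematik* 68(3), 377–401.

Unser, M. & I. Daubechies (1997) On the approximation power of convolution-based least squares versus interpolation. *IEEE Transactions on Signal Processing* 45(7), 1697–1711.

## APPENDIX A: Proofs

**Proof of Lemma 1.** The weights $\varphi((x-x_k)/h)$ are nonnegative and sum to one, so Jensen's inequality gives

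$$|s(x)|^2\le\frac1h\sum_k|c_k|^2\varphi\Big(\frac{x-x_k}h\Big). \tag{A.1}$$

Integration yields the upper bound in (i). In particular, the series for $s$ converges in $L^2$, and

$$\widehat s(\xi)=\widehat\varphi(h\xi)\,T(\xi),\qquad T(\xi):=\sum_kc_k\,h^{1/2}e^{ix_k\xi}.$$

The functions $h^{1/2}e^{ix_k\xi}$ form an orthonormal basis of $L^2(I,d\xi/2\pi)$, and $(2/\pi)^m\le\widehat\varphi(h\xi)\le1$ on $I$. This proves (ii) and the lower bound in (i).

The function $\xi^{2m}|\widehat s(\xi)|^2=(2/h)^{2m}\sin^{2m}(h\xi/2)\,|T(\xi)|^2$ has period $2\pi/h$. Hence, for $j\ne0$ and almost every $\xi\in I$,

$$|\widehat s(\xi+2\pi j/h)|^2=\frac{h^{2m}}{(h\xi+2\pi j)^{2m}}\,\xi^{2m}|\widehat s(\xi)|^2 .$$

Summing over $j\neq0$ and integrating over $I$ gives (2). ∎

**Proof of Proposition 2.1.** The value of $f$ at an endpoint of an interval differs from its average there by at most the integral of $|f'|$ over the interval. Summing over consecutive intervals of length $h$ gives

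$$\Big|\sum_kf(x_k+hy)-\frac1h\Big|\le\|f'\|_1\qquad\text{for all }y. \tag{A.2}$$

By independence and a change of variable,

$$NS(h)=\sum_k\mathrm{Var}\,\widetilde\varphi_k(X_1)=\int\widetilde\varphi(y)^2\sum_kf(x_k+hy)\,dy-\sum_k\beta_k^2 .$$

By (A.2), the integral is within $R\|f'\|_1$ of $R/h$. By Lemma 1(i), $\sum_k\beta_k^2\le(\pi/2)^{2m}\|Pf\|_2^2\le(\pi/2)^{2m}\|f\|_2^2$. This proves the estimate for $S(h)$.

Since $S(h)<\infty$, the sequence $c_k=\bar\beta_k-\beta_k$ is almost surely in $\ell^2$. Applying the upper bound of Lemma 1(i) to it and taking expectations gives $V(h)\le S(h)$. ∎

**Proof of Proposition 2.2.** Since $|\widehat{f^{(m)}}(\xi)|=|\xi|^m|\widehat f(\xi)|$ is square integrable,

$$\|f\|_{I^c}\le(h/\pi)^m\|f^{(m)}\|_{I^c}=o(h^m). \tag{A.3}$$

*Upper bound.* By Lemma 1(ii), choose $s\in\mathcal M$ with $\widehat s=\widehat f$ on $I$. Then (A.3) gives

$$\|f-Pf\|_2\le\|f-s\|_2=\|f-s\|_{I^c}\le\|s\|_{I^c}+o(h^m).$$

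By (2) and dominated convergence,

$$h^{-2m}\|s\|_{I^c}^2=\frac1{2\pi}\int_Iw(h\xi)\,\xi^{2m}|\widehat f(\xi)|^2d\xi\longrightarrow w(0)\|f^{(m)}\|_2^2=B .$$

*Lower bound.* Now take $s=Pf$. By (A.3),

$$\|f-Pf\|_2\ge\|f-s\|_{I^c}\ge\|s\|_{I^c}-o(h^m).$$

The upper bound shows that $\widehat s\to\widehat f$ in $L^2$. Fix $L>0$. For $h<\pi/L$, identity (2) and $w\ge\bar C_p$ give

$$h^{-2m}\|s\|_{I^c}^2\ge\frac{\bar C_p}{2\pi}\int_{-L}^L\xi^{2m}|\widehat s(\xi)|^2d\xi\longrightarrow\frac{\bar C_p}{2\pi}\int_{-L}^L\xi^{2m}|\widehat f(\xi)|^2d\xi .$$

The last expression tends to $B$ as $L\to\infty$. ∎

**Proof of Proposition 2.3.** By (3) and Propositions 2.1 and 2.2,

$$\mathrm{MISE}(h)\le S(h)+Bh^{2m}+o(h^{2m}), \tag{A.4}$$

with a remainder that does not depend on $N$. Since $\theta_p\ge1$ and $S(h)\le R/(Nh)+D/N$, this proves (i).

Put $v:=R/(Nh_p^*)$. The definition of $h_p^*$ says that $B(h_p^*)^{2m}=\alpha_pv$. By Proposition 2.1, uniformly in $t>0$,

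$$U(th_p^*)=\theta_pv\Big(\frac1t+\frac{t^{2m}}{2m}\Big)+O(1/N).$$

Here $1/N=o(v)$, because $h_p^*\to0$. The function in parentheses is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$, which proves (ii).

At $h=h_p^*$, the right side of (A.4) is $(1+\alpha_p+o(1))v$. Since $(1+\alpha_p)v=\mathrm{AMISE}_p^*$, this proves (iii). ∎

## APPENDIX B: Proofs of the Complements

**Proof of Proposition 3.1.** For (i), we have $\theta_p>1$ and $Nh^{2m+1}\le M$. By (A.4) and Proposition 2.1, uniformly over such $N$,

$$Nh\,\big(U(h)-\mathrm{MISE}(h)\big)\ge(\theta_p-1)(R-Dh)-o(1).$$

This is positive for small $h$.

In (ii) and (iii) we have $f^{(m+2)}\in L^2$, and we compute the next term of the bias. Define $g$ by $\widehat g=\widehat f$ on $I$ and $\widehat g=0$ elsewhere, and put $u(t):=t^{2m}w(t)$. By (2), every $s\in\mathcal M$ satisfies

$$\|g-s\|_2^2=\frac1{2\pi}\int_I\Big(|\widehat f-\widehat s|^2+u(h\xi)|\widehat s|^2\Big)d\xi .$$

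The integrand is smallest when $\widehat s=\widehat f/(1+u(h\xi))$, a choice permitted by Lemma 1(ii). This recovers the spline case of the error formula of de Boor et al. (1994):

$$\|g-Pg\|_2^2=\frac1{2\pi}\int_I\frac{u(h\xi)}{1+u(h\xi)}|\widehat f(\xi)|^2d\xi. \tag{B.1}$$

From (1), $w(t)=\bar C_p+m(2m+1)\bar C_{p+1}t^2+O(t^4)$. Hence

$$\frac{u(t)}{1+u(t)}=\bar C_pt^{2m}+r(t)\,t^{2m+2},$$

where $r$ is continuous on $[-\pi,\pi]$ and

$$r(0)=\begin{cases}3\bar C_1-\bar C_0^2=-1/360,&p=0,\\ m(2m+1)\bar C_{p+1}>0,&p\ge1.\end{cases}$$

As in (A.3), $\|f^{(m)}\|_{I^c}=o(h^2)$ and $\|f-g\|_2=o(h^{m+2})$. Thus $\|f-Pf\|_2$ and $\|g-Pg\|_2$ differ by $o(h^{m+2})$. Both are $O(h^m)$, so their squares differ by $o(h^{2m+2})$. Dominated convergence in (B.1) now gives

$$\|f-Pf\|_2^2=Bh^{2m}+\big(r(0)\|f^{(m+1)}\|_2^2+o(1)\big)h^{2m+2},$$

where $\|f^{(m+1)}\|_2>0$ because $f$ is not a polynomial.

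For $p=0$ and small $h$, the squared bias is therefore below $Bh^{2m}$. Together with $V\le S$, this proves (ii). For $p\ge1$ and small $h$, it exceeds $Bh^{2m}$, whereas $U(h)\to Bh^{2m}$ as $N\to\infty$. This proves (iii). ∎

**Proof of Proposition 3.2.** (i) Let $Z:=\sum_k\widetilde\varphi_k(X_1)\varphi_k$, so that $NV(h)=\mathbb E\|Z\|_2^2-\|Pf\|_2^2$. The finite sum $\sum_j\langle\varphi_k,\varphi_j\rangle\widetilde\varphi_j$ equals $\varphi_k$, because both lie in $\mathcal M$ and have the same inner product with every $\varphi_l$. Hence $\|Z\|_2^2=\sum_k\widetilde\varphi_k(X_1)\varphi_k(X_1)$ almost surely. Using (A.2) and $\int\varphi\widetilde\varphi=1$, we obtain

$$\mathbb E\|Z\|_2^2=\int\varphi(y)\widetilde\varphi(y)\sum_kf(x_k+hy)\,dy=\frac1h+O(1).$$

Since $\|Pf\|_2\le\|f\|_2$, the formula for $V$ follows. With Proposition 2.2 it gives $\mathrm{MISE}(h_p^*)=(1/R+\alpha_p+o(1))v$, where $v=R/(Nh_p^*)$ as before. This is (5).

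(ii) Applying (A.1) to $c_k=\bar\beta_k-\beta_k$ gives

$$\mathrm{Var}\,\bar f(x)\le\frac1h\sup_k\mathrm{Var}(\bar\beta_k)\le\frac{R\|f\|_\infty}{Nh}\longrightarrow0 .$$

The point $x$ lies in a half-open interval $J$ of length $h$ on which $y\mapsto Pf(y)-f(x)$ is a polynomial of degree at most $p$. By scaling and the equivalence of norms on such polynomials, there is a constant $\kappa_p$ with

$$|Pf(x)-f(x)|\le\kappa_p\Big(\frac1h\int_J|Pf(y)-f(x)|^2dy\Big)^{1/2}\le\kappa_p\Big(h^{-1/2}\|Pf-f\|_2+\sup_{y\in J}|f(y)-f(x)|\Big).$$

The right side tends to zero by Proposition 2.2 and the continuity of $f$. ∎
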